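# Sharp Mean-Field Gaps for Large-Scale Unit-Capacity Pickup-and-Delivery Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field control (MFC) replaces a large fleet by a continuum, from which actual routes must then be recovered. For unit-capacity pickup and delivery with $N$ vehicles, Cui et al. (2025) bound the resulting loss in total distance by $O(\sqrt N/\delta)$ plus a clustering error, with probability $1-\delta$. We determine the worst-case loss up to subpolynomial factors. With $K$ locations, $H$ depots and at most $C$ missions per vehicle, a deterministic polynomial-time rounding loses at most $8K\min\{K,HC\}$ diameters, regardless of $N$. In $[0,1]^D$, for fixed $D\ge2$ and $C$, it loses $O(N^{1-1/D})$ with one depot and $O(N^{1-1/(2D)})$ with any number of depots. For $C\ge13$, we construct instances on which the mean-field value errs by nearly these amounts. We also show that no polynomial-time algorithm achieves better exponents unless P = NP.

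## 1 Introduction

Vehicle routing problems (VRPs) with large fleets are hard to solve, but their mean-field (MF) limits are tractable. Cui et al. (2025) exploit this for $N$ vehicles transporting $M$ objects. They cluster the locations, solve a limiting control problem, and sample vehicle actions independently. In units of total distance, their Theorem 3.1 bounds the optimality gap with probability $1-\delta$ by

$$\frac{\mathcal C_1\sqrt N}{\delta}+(4M+2N)\rho ,\tag{1}$$

where $\rho$ is the largest cluster diameter. The constant $\mathcal C_1$ depends on the horizon and the number of clusters, and is not made explicit. This leaves open how accurate the MF approach can be, and whether another efficient method could do better.

### 1.1 Contribution

We round the positions of the objects within their tours, instead of sampling the actions of the vehicles. A clustering with $K$ cells then imposes $O(HCK)$ balance constraints, although there are $K^2$ types of objects. Passing from fine to coarse clusterings ensures that only a few objects incur a large error.

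We obtain: (i) a deterministic gap, independent of fleet size, on finite spaces (Theorem 2.1); (ii) a multiscale replacement for (1) on all bounded metric spaces, with explicit Euclidean rates (Theorem 3.1, Corollary 3.2); (iii) nearly matching lower bounds for the MF value (Theorem 4.1, Corollary 4.2); (iv) matching exponents of NP-hardness (Theorem 4.3).

### 1.2 Related Work

**Mean-field approximation.** The closest work is Cui et al. (2025). Gaps of $O(1/N)$ per agent are known in other convexified multi-agent problems (Aubin & Ekeland, 1976; Liu et al., 2022; Yu et al., 2026). On finite spaces, our contribution is therefore the nearly exact dependence on $K$, $H$ and $C$, with all objects served. For diffusive MFC with Lipschitz costs, Munoz (2026) proves the optimal per-agent rate $N^{-1/D}$ for $D\ge3$. That model has no service constraints.

**Vehicle routing.** Bramel & Simchi-Levi (1997) show that the relative gap of a route-based linear program vanishes on random VRPs with time windows. Treleaven et al. (2012) give an asymptotically optimal algorithm for random single-vehicle pickup and delivery. Our main bounds hold for every instance. Lemma B.1 combines the matching-and-tree construction of Frederickson et al. (1978) with tour partitioning (Haimovich & Rinnooy Kan, 1985).

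**Rounding and packing.** We count fractional variables as in Beck & Fiala (1981), and coarsen repeatedly in the spirit of Karmarkar & Karp (1982). Our lower bounds plant a gadget into the graphs of Ruzsa & Szemerédi (1978). Such planting is a standard device (cf. Alon, 2002), and we claim no novelty for the graph lemmas. For gaps between fractional and integer graph packings, see Yuster (2005). Enforcing choices through path lengths is familiar from length-constrained disjoint paths (Itai et al., 1982).

## 2 Mathematical Framework

This section defines the finite and MF problems and treats finite spaces. All proofs are in the Appendix.

*Notation: $[k]=\{1,\dots,k\}$. For a signed measure $\xi$ of total mass zero, $\|\xi\|$ is the supremum of $\int f\,d\xi$ over 1-Lipschitz $f$. For nonnegative measures $P,Q$ of equal mass, $\|P-Q\|$ is their optimal transport cost.*

### 2.1 VRP with Pickup and Delivery

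Let $(\mathcal X,d)$ be a metric space of diameter $\Delta$. Vehicle $i\in[N]$ starts at $x_i$ and must finish at its depot $z_i$. The usual case is $x_i=z_i$. There are $H$ distinct depots. Object $j\in[M]$ must be carried from $s_j$ to $e_j$, which we call a mission. A vehicle carries one object at a time and performs at most $C$ missions. We assume $M\le NC$, which is necessary for feasibility.

All solutions have the same loaded distance, so we count only empty distance. This does not affect additive gaps. A route $(i;j_1,\dots,j_k)$ with $k\le C$ then costs

$$d(x_i,s_{j_1})+\sum_{t<k}d(e_{j_t},s_{j_{t+1}})+d(e_{j_k},z_i),$$

or $d(x_i,z_i)$ if $k=0$. A solution gives one route to each vehicle and serves each object once. Its minimum cost is $\mathrm{OPT}$.

### 2.2 Mean-Field VRP

In the MF problem, vehicles and objects are divisible. An MF solution puts nonnegative weights on routes, which may now repeat objects. The routes of each vehicle have total weight one. Each object is served with total weight one, counting repetitions. The minimum weighted cost is $\mathrm{MF}$, and clearly $\mathrm{MF}\le\mathrm{OPT}$.

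This is the deterministic MFC problem started from the empirical distributions, with one mission per decision epoch. It is a linear program with one unit flow per vehicle through the nodes $(t,j)\in[C]\times[M]$. Hence an optimal solution with polynomially many routes is computable in polynomial time. Throughout, this means polynomial in $N$, $M$, $C$ and the encoding length of the remaining input.

### 2.3 Theoretical Guarantees

On a finite space, the total loss does not grow with the fleet.

**Theorem 2.1** (Deterministic Approximate Optimality)**.** *Let $|\mathcal X|=K$. For every instance, one can compute in deterministic polynomial time a solution of cost at most*

$$\mathrm{MF}+8\Delta K\min\{K,HC\}.$$

**Missions vs. moves.** The VRP of Cui et al. limits the number of missions, as above. Their multi-agent control model, used in their Corollary 2.2, also spends an epoch on each empty move. There, each vehicle makes $C$ moves, possibly staying in place. If there are $n(s,e)$ objects and $F(s,e)$ moves from $s$ to $e$, the reward is

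$$\sum_{s,e}\big[c_{\rm d}\min\{n(s,e),F(s,e)\}-d(s,e)F(s,e)\big]$$

minus the final distances to a common depot. We absorb the linear penalty for missed objects into $c_{\rm d}\ge0$ and omit the completion bonus. The MF version allows real-valued flows of vehicles. The same order of error holds in this model.

**Proposition 2.2.** *In this control model with $|\mathcal X|=K$, every instance has vehicle trajectories whose total reward is within $O\big((c_{\rm d}+\Delta)K\min\{K,C\}\big)$ of the MF optimum. The implied constant is absolute.*

### 2.4 Generality and Limitations

**Generality.** The bounds need no distributional or nondegeneracy assumption. They also need no spare capacity, so $M=NC$ is allowed.

**Limitations.** Our rounding is centralized and uses the realized instance. Proposition 3.3 treats plans computed from the limiting distributions alone. Our lower bounds are worst-case statements and require $C\ge13$.

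## 3 Multiscale Mean-Field Rounding

We now turn to general metric spaces. We first state the error bound and then give the algorithm.

### 3.1 Discretization and Clustering

Partition the vehicles into $H$ nonempty groups, such that depots in the same group are within distance $\sigma$ of each other. Grouping by depot gives $\sigma=0$. Let $\Pi_1,\dots,\Pi_L$ be any partitions of $\mathcal X$, where $\Pi_l$ has $K_l$ cells of diameter at most $\rho_l$. Put $\rho_{L+1}=\Delta$.

**Theorem 3.1.** *For every instance, Algorithm 1 computes in deterministic polynomial time a solution whose cost exceeds $\mathrm{MF}$, and hence $\mathrm{OPT}$, by at most*

$$\underbrace{2N\sigma+2M\rho_1}_{\text{Discretization Error}}+\underbrace{8HC\sum_{l=1}^{L}K_l\,\rho_{l+1}}_{\text{Rounding Error}}.$$

Using a single clustering with $K$ cells for both depots and objects already improves (1) to $(2M+2N)\rho+8CK^2\Delta$. Using all scales gives the following rates.

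**Corollary 3.2** (Euclidean Rates)**.** *Let $\mathcal X=[0,1]^D$ with $D\ge2$. For every instance with $H$ depots, one can compute in deterministic polynomial time a solution of cost*

$$\mathrm{MF}+O\Big(\min\big\{C\,H^{1/D}N^{1-1/D},\ (NC)^{1-1/(2D)}\big\}\Big),$$

*where the implied constant depends only on $D$.*

### 3.2 Algorithm and Sampling

Let group $a$ contain $N_a$ vehicles. The *label* $b=(a,t)\in[H]\times[C]$ stands for the $t$-th mission of a vehicle in group $a$, and has capacity $N_a$. A labelling is an array $y_{jb}\ge0$ with $\sum_b y_{jb}=1$ for all $j$. Object $j$ is *split* if its row has at least two positive entries.

---

**Algorithm 1** Multiscale rounding

1. Move all depots of group $a$ to one of them, $o_a$, and solve the resulting MF problem. Let $y_{j,(a,t)}$ be the weight of routes of group $a$ whose $t$-th mission is $j$.
2. For $l=1,\dots,L$: fix the rows of unsplit objects. Replace $y$ by a vertex of the polytope of labellings that preserve these rows and the sums
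$$\sum_{j:\,s_j\in A}y_{jb},\qquad\sum_{j:\,e_j\in A}y_{jb}\qquad\text{for all labels }b\text{ and cells }A\in\Pi_l.\tag{2}$$
3. Remove the remaining split objects, and give each of them any label with free capacity.
4. Fill each label $(a,t)$ to capacity with idle missions $(o_a,o_a)$. Within each group, join the starting points and the successive labels by minimum-cost matchings. Skip the idle missions and restore the true depots.

---

For scalability, one may first move all locations to representatives of their cells in $\Pi_1$ and solve only this clustered problem. Every finite or MF solution has empty legs of total weight $M+N$, so this adds at most $4(M+N)\rho_1$ to the bound.

**Sampling from the limit.** Labels also help when the MF solution is computed before the instance is seen. Let $\mathcal X$ be compact, with one depot $o$. Draw $x_i\sim\mu_0$ and $(s_j,e_j)\sim\nu_0$ independently, with $M=RN$ and $R\le C$.

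A limiting solution is the law of a route with at most $C$ missions that starts from $\mu_0$ and satisfies $\sum_t\nu^{(t)}=R\nu_0$. Here $\nu^{(t)}$ is the sub-probability law of its $t$-th mission. Take a limiting solution of minimum expected cost. Independently give each object $j$ the label $t$ with probability $\frac{d\nu^{(t)}}{d(R\nu_0)}(s_j,e_j)$. Move any surplus objects to labels with free capacity, and apply Step 4.

**Proposition 3.3** (Probable Approximate Optimality)**.** *Let $\omega\ge0$ be concave and nondecreasing, with $\mathbb E\|\sum_{i\le n}\delta_{\xi_i}-n\pi\|\le\omega(n)$ for all $n$, all laws $\pi$ on $\mathcal X$ and i.i.d. $\xi_i\sim\pi$. With probability at least $1-\delta$, the sampled solution has optimality gap at most*

$$(2C+1)\,\omega(N)+6C\Delta\sqrt N+10\Delta\sqrt{NC\log(1/\delta)}.$$

On $K$ points, Cauchy–Schwarz gives $\omega(n)=\Delta\sqrt{Kn}/2$. On $[0,1]^D$ with $D\ge3$, one may take $\omega(n)=O(n^{1-1/D})$ (Fournier & Guillin, 2015).

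## 4 Worst-Case Instances

We first show that the MF value can be almost as inaccurate as our bounds allow.

**Theorem 4.1** (Sharpness)**.** *There is an absolute constant $c$ with the following property. Let $K\ge126$, $C\ge13$, $H\ge1$, $\Lambda=\min\{K,HC\}$ and $N\ge K\Lambda$. On any $K$ points with pairwise distances at least $\eta$, there is an instance with $N$ vehicles, at most $H$ depots, $x_i=z_i$ and $M=NC$, such that*

$$\mathrm{OPT}-\mathrm{MF}\ \ge\ \eta\,K\Lambda\,e^{-c\sqrt{\log\Lambda}}.$$

For the uniform metric, $\eta=\Delta$, and this matches Theorem 2.1 up to a factor $\Lambda^{o(1)}$. Placing the points on a grid gives the Euclidean counterpart.

**Corollary 4.2.** *Fix $D\ge2$ and $C\ge13$, and let $H_*=\min\{H,\lfloor\sqrt N\rfloor\}$. For large $N$, the supremum of $\mathrm{OPT}-\mathrm{MF}$ over instances in $[0,1]^D$ with $N$ vehicles and at most $H$ depots is*

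$$O\big(H_*^{1/D}N^{1-1/D}\big)\qquad\text{and}\qquad\Omega\big(H_*^{1/D}N^{1-1/D}e^{-c\sqrt{\log H_*}}\big).$$

In the plane, the worst-case gap is thus $\Theta(\sqrt N)$ for one depot and $N^{3/4-o(1)}$ for individual depots. These exponents also limit algorithms that do not use mean fields.

**Theorem 4.3** (Computational Optimality)**.** *Fix $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm always returns a solution of cost at most $\mathrm{OPT}+E$ in any of the following settings.*

- *(a) $E=\Delta(K\min\{K,HC\})^{1-\varepsilon}$ on $K$ points, with at most $H=\lceil K^\alpha\rceil$ depots and $C=\lceil13K^\beta\rceil$. Here $\alpha,\beta\ge0$ are fixed rationals, not both zero.*
- *(b) $E=N^{1-1/(2D)-\varepsilon}$ in $[0,1]^D$, for fixed $D\ge2$ and $C\ge13$.*
- *(c) $E=N^{1-1/D-\varepsilon}$ in $[0,1]^D$ with one depot, for fixed $D\ge2$ and $C\ge13$.*

## 5 Discussion and Conclusion

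We have determined the worst-case accuracy of the MF approximation up to subpolynomial factors, on finite spaces and, for fixed tour length, in Euclidean space. Rounding the MF solution attains the best exponents available in polynomial time, unless P = NP. We do not know the exact subpolynomial factor in Theorem 4.1. We also do not know the optimal dependence on a growing $C$ for Euclidean instances with few depots.

# A Instance Details

A tripartite graph $G$ with parts $U,V,W$ is *balanced* if every vertex has equally many neighbours in the two other parts. Every two parts then span the same number $n(G)$ of edges. Write $|G|$ for the number of vertices.

Let $\operatorname{def}(G)$ be $n(G)$ minus the maximum number of edge-disjoint triangles. It vanishes exactly when the edges can be partitioned into triangles. A *fractional decomposition* puts nonnegative weights on triangles so that every edge has total weight one.

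## A.1 Graphs with Large Defect

**Lemma A.1.** *There is a balanced graph $\Gamma$ with $|U|=6$, $|\Gamma|=31$, $n(\Gamma)=30$ and $\operatorname{def}(\Gamma)\ge1$ that has a fractional decomposition.*

*Proof.* Let $U,V,W$ be the 6 vertices, 15 edges and 10 faces of the six-vertex triangulation of the projective plane. Join incident elements. The triangles of $\Gamma$ are the 60 flags (vertex, edge, face). Every incident pair lies in two flags, so weights $1/2$ give a fractional decomposition. In particular, $\Gamma$ is balanced.

Suppose some set of flags contains every incident pair exactly once. In each face, it assigns to each edge one of its endpoints, using every vertex once. This orients the boundary of the face cyclically. The two faces at an edge choose different endpoints, so they traverse it in opposite directions. We would obtain an orientation of the projective plane, which is impossible. ∎

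**Lemma A.2** (Planting)**.** *Let $\Gamma$ be balanced with parts $U_0,V_0,W_0$, and let $a\ge1$ be an integer. In time polynomial in $a|\Gamma|$, one can construct a balanced $G$ with*

$$|U|=a|U_0|,\quad |G|+|U|\le3a|\Gamma|,\quad n(G)=b\,n(\Gamma),\quad\operatorname{def}(G)=b\operatorname{def}(\Gamma),$$

*where $a^2e^{-c_0\sqrt{\log a}}\le b\le a^2$ and $c_0$ is absolute. If $\Gamma$ has a fractional decomposition, so does $G$.*

*Proof.* The construction of Behrend (1946) gives, in time polynomial in $a$, a set $S\subseteq[a]$ with $|S|\ge ae^{-c_0\sqrt{\log a}}$ in which $s+s'=2s''$ implies $s=s'=s''$.

Take parts $[a]\times U_0$, $[2a]\times V_0$ and $[3a]\times W_0$. For each $(x,s)\in[a]\times S$, place a copy of $\Gamma$ on $\{x\}\times U_0$, $\{x+s\}\times V_0$ and $\{x+2s\}\times W_0$. An edge determines $(x,s)$, so these $b=a|S|$ copies are edge-disjoint.

If the $UV$, $VW$ and $UW$ edges of a triangle have parameters $s,s',s''$, then $s+s'=2s''$. The parameters therefore agree, and the triangle lies in one copy. All claims follow. ∎

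## A.2 From Triangles to Routes

A vehicle retains two pieces of information along its tour: its depot and its number of completed missions. We use both to force it to close a triangle.

**Lemma A.3** (Encoding)**.** *Let $H',q\ge1$, $m=H'q$ and $C\ge q+7$. Let $G$ be balanced, with at most $m$ vertices of $U$ in each component, and let $N\ge n(G)$. One can construct in polynomial time an instance with $N$ vehicles, at most $H'$ depots, $x_i=z_i$ and $M=NC$, on at most $|G|+|U|+4m+1$ locations. For every placement of these locations at pairwise distances at least $\eta>0$:*

1. *$\mathrm{MF}=0$ if $G$ has a fractional decomposition;*
2. *$\mathrm{OPT}=0$ if $\operatorname{def}(G)=0$;*
3. *$\mathrm{OPT}\ge\eta\operatorname{def}(G)/2$.*

*Proof.* Write $n=n(G)$ and $C-7=(\kappa+1)q+r$ with $\kappa\ge0$ and $0\le r<q$. Give each $u\in U$ a code $(a(u),\ell(u))\in[H']\times[q]$, injectively on each component.

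**Locations.** Take the vertices of $G$, a copy $u'$ of each $u\in U$, and one point $\bar o$. For each $a\in[H']$, add a depot $o_a$, points $p_{a,0},\dots,p_{a,q}$, and points $\bar p_{a,1},\dots,\bar p_{a,q+r}$. Also add $q-1$ points that form a directed $q$-cycle with $p_{a,0}$. This uses at most $4q$ locations for each $a$.

**Objects and vehicles.** We describe objects as arcs. For $u$ with code $(a,\ell)$, its *prefix* is the walk that goes from $o_a$ to $p_{a,0}$, turns $\kappa$ times around the cycle, and continues

$$p_{a,0}\to p_{a,1}\to\dots\to p_{a,\ell}\to u.$$

Its *suffix* is

$$u'\to\bar p_{a,\ell}\to\bar p_{a,\ell+1}\to\dots\to\bar p_{a,q+r}\to o_a.$$

Together they have $(\kappa q+\ell+2)+(q+r-\ell+2)=C-3$ arcs, counted with repetition.

For each of the $n$ edges $uv$ between $U$ and $V$, add one vehicle at $o_{a(u)}$ and one copy of the prefix and suffix of $u$. Represent the edges $uv$, $vw$, $wu$ of $G$ by single arcs $u\to v$, $v\to w$, $w\to u'$. Finally, add $N-n$ vehicles at $o_1$. For each of these, add the arcs $o_1\to\bar o$ and $\bar o\to o_1$, and $C-2$ loops at $\bar o$. Then $M=NC$.

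**Claims 1 and 2.** A triangle $uvw$ gives a route of cost zero with $C$ missions: the prefix of $u$, then $u\to v\to w\to u'$, then the suffix of $u$. In a fractional decomposition, the triangles at $u$ have total weight equal to the number of neighbours of $u$ in $V$. These routes and the $N-n$ routes through $\bar o$ therefore use every type of vehicle and object in exactly the available amount. Spreading the weights evenly over identical vehicles and objects proves Claim 1. Integer weights give Claim 2.

**Claim 3.** Since $M=NC$, every vehicle in a solution performs exactly $C$ missions. Suppose $N_+$ vehicles have positive cost. Each of them pays at least $\eta$. Every other vehicle follows a closed walk of $C$ arcs from its depot.

Exactly $N$ arcs leave depots, and each of these $N-N_+$ walks uses at least one. Hence at least $N-2N_+$ of them use exactly one. At most $N-n$ walks visit $\bar o$.

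Each of the remaining walks, of which there are at least $n-2N_+$, has the following form. It follows the prefix of some $u$ with some number $\kappa'$ of turns, then $u\to v\to w\to\tilde u'$, then the suffix of $\tilde u$. It returns to its own depot, so $a(u)=a(\tilde u)$. Its length is

$$C+(\kappa'-\kappa)q+\ell(u)-\ell(\tilde u)=C,$$

so $\ell(u)\equiv\ell(\tilde u)\pmod q$, and hence $\ell(u)=\ell(\tilde u)$. Since $u$ and $\tilde u$ lie in one component, $u=\tilde u$. These walks thus give edge-disjoint triangles, and $2N_+\ge\operatorname{def}(G)$. ∎

# B Proofs

## B.1 Approximate Optimality under Multiscale Clustering

*Proof of Theorem 3.1.* Moving the depots changes the cost of every finite or MF solution by at most $N\sigma$. Doing and undoing this accounts for the term $2N\sigma$. We may therefore assume that group $a$ has depot $o_a$.

For a labelling $y$ and $b=(a,t)$, define

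$$P_b=N_a\delta_{o_a}+\sum_jy_{jb}(\delta_{s_j}-\delta_{o_a}),\qquad Q_b=N_a\delta_{o_a}+\sum_jy_{jb}(\delta_{e_j}-\delta_{o_a}).$$

Let $Q_{a,0}$ be the sum of $\delta_{x_i}$ over group $a$, and let $P_{a,C+1}=N_a\delta_{o_a}$. Put

$$\Phi(y)=\sum_{a=1}^H\sum_{t=0}^C\|Q_{a,t}-P_{a,t+1}\|.$$

Each $P_b$ and each $Q_b$ occurs once in this sum. Therefore

$$|\Phi(y)-\Phi(y')|\le\sum_b\big(\|P_b-P'_b\|+\|Q_b-Q'_b\|\big)\le2\Delta\sum_{j,b}|y_{jb}-y'_{jb}|.\tag{3}$$

**Step 1.** Append idle missions to each route until it has $C$ missions, which leaves its cost unchanged. The empty legs of the MF solution then transport each $Q_{a,t}$ to $P_{a,t+1}$. Thus the initial labelling satisfies $\Phi(y)\le\mathrm{MF}$. It also respects the capacities.

**Step 2.** Let $F_l$ be the number of split objects after round $l$, so that $F_0\le M$. At a vertex of the polytope, the constraint columns of the positive variables are linearly independent. The split objects have at least $2F_l$ positive variables. Their columns meet only $F_l$ row-sum constraints and the $2HCK_l$ constraints (2). Hence $2F_l\le F_l+2HCK_l$, that is,

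$$F_l\le2HCK_l.\tag{4}$$

Round $l$ changes only the part of $P_b$ contributed by previously split objects. By (2), that part keeps its mass in every cell of $\Pi_l$, and the idle mass is unchanged. The old part can therefore be transported to the new one within cells. These parts have total mass $F_{l-1}$ over all labels, so

$$\sum_b\|P_b-P_b'\|\le\rho_lF_{l-1}.$$

The same holds for the $Q_b$. By (3), round $l$ increases $\Phi$ by at most $2\rho_lF_{l-1}$. It also preserves the load of every label.

**Step 3.** The unsplit objects respect the capacities, whose sum is $NC\ge M$. So all remaining objects can be labelled. By (3), this increases $\Phi$ by at most $4\Delta F_L$.

**Step 4.** Now every $P_{a,t}$ and $Q_{a,t}$ is a sum of $N_a$ unit atoms. The transport costs in $\Phi$ are therefore attained by perfect matchings. These chain into feasible routes of total cost $\Phi(y)$, and skipping idle missions does not increase the cost.

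Adding the increases and applying (4) proves the bound. The algorithm only solves linear programs of polynomial size and matching problems. ∎

## B.2 Finite and Euclidean Spaces

The next lemma handles long tours.

**Lemma B.1.** *Let $\tau$ be the length of a minimum spanning tree of all locations of an instance. A solution of cost at most $\mathrm{MF}+2\tau+3N\Delta$ is computable in polynomial time.*

*Proof.* The empty legs of an MF solution transport $\sum_i\delta_{x_i}+\sum_j\delta_{e_j}$ to $\sum_j\delta_{s_j}+\sum_i\delta_{z_i}$. A minimum-cost perfect matching between these multisets therefore costs at most $\mathrm{MF}$.

Form a directed multigraph from the matching arcs, the arcs $s_j\to e_j$, the arcs $z_i\to x_i$, and both orientations of each tree edge. It is connected, and each vertex has equal in- and out-degree. An Euler circuit lists all objects with total empty distance at most $\mathrm{MF}+2\tau+N\Delta$.

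Cut this list into $N$ possibly empty blocks of at most $C$ objects, one per vehicle. The first and last legs add at most $2N\Delta$. ∎

*Proof of Theorem 2.1.* Theorem 3.1 with $\sigma=0$, $L=1$ and singleton cells gives the gap $8\Delta KHC$. It remains to obtain $8\Delta K^2$.

Identify vehicles with equal $(x_i,z_i)$ and objects with equal $(s_j,e_j)$. The MF problem then has at most $2K^2$ equality constraints. Conversely, any solution in terms of types gives an MF solution, by spreading weights evenly within types. By eliminating linear dependencies, reduce an optimal solution to one with at most $2K^2$ routes, with weights $\lambda_r$.

Dispatch $\lfloor\lambda_r\rfloor$ vehicles along each route $r$, using distinct objects of the required types. The fractional parts form an MF solution of the remaining instance, which has at most $2K^2$ vehicles. Lemma B.1 completes the solution with loss at most $2K\Delta+6K^2\Delta\le8K^2\Delta$. ∎

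*Proof of Corollary 3.2.* Consider any grouping into $H\le N$ groups. Let $k_*$ be the largest integer with $2^{k_*D}\le N/H$. Use the grids of side $2^{-k}$ for $k=k_*,\dots,0$. Since $D\ge2$ and $M\le NC$, Theorem 3.1 bounds the gap by

$$2N\sigma+O\Big(NC2^{-k_*}+HC\sum_{k=0}^{k_*}2^{k(D-1)}\Big)=2N\sigma+O\big(CH^{1/D}N^{1-1/D}\big).\tag{5}$$

Grouping by depot gives the first bound.

For the second bound, put $\theta=CN^{-1/D}$. If $\theta\le1$, group the depots by a grid with $\lceil\theta^{-1/2}\rceil$ cells per side. Then $\sigma\le\sqrt{D\theta}$ and $H^{1/D}\le2\theta^{-1/2}$. So (5) is $O(N\sqrt\theta)=O(\sqrt C\,N^{1-1/(2D)})$, which suffices.

If $\theta>1$, then $N<C^D$, and so $N\le(NC)^{D/(D+1)}\le(NC)^{1-1/(2D)}$. Any $n$ points in the cube have a spanning tree of length $O(n^{1-1/D})$ (Few, 1955). There are at most $4NC$ locations, so Lemma B.1 gives the claim. ∎

## B.3 The Multi-Agent Control Model

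*Proof of Proposition 2.2.* Suppose each vehicle has a list of at most $C$ moves. Call a move a *break* if it does not start at the vehicle's current position. At a break, we let the vehicle go directly to the endpoint of that move. This takes one epoch and loses at most $c_{\rm d}+\Delta$. Short lists are completed by staying in place. We give two constructions with few breaks.

**The bound $KC$.** Write the MF problem as a linear program in the loaded flows, empty flows and undelivered amounts. It has $KC$ conservation equations. It also has $K^2$ demand equations, with disjoint sets of variables and integer right-hand sides.

Let an optimal vertex have $\phi$ fractional variables. A demand equation that contains one of them contains at least two. Linear independence gives $\phi\le KC+\phi/2$, so $\phi\le2KC$.

Round all variables down, and fill each epoch up to $N$ moves with stays at the depot. This loses at most $\phi$ deliveries and adds no distance. It changes the flows by at most $2\phi$ in $\ell_1$, so the conservation equations are violated by at most $4\phi$ in total. The epochs can therefore be chained into $N$ lists with $O(KC)$ breaks.

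**The bound $K^2$.** Decompose an optimal flow into weighted trajectories. By Carathéodory's theorem, $K^2+2K$ trajectories suffice to preserve the start counts, the end counts and the totals $F(s,e)$. Dispatch the integer parts of their weights.

There remain $N'\le K^2+2K$ vehicles, with fractional move counts $F'$ summing to $N'C$. Replacing $F'$ by $\lfloor F'\rfloor$ loses at most $K^2$ deliveries. The resulting multigraph has total degree imbalance at most $2N'+2K^2$, and it has $K$ vertices. It therefore decomposes into $O(K^2)$ trails.

Concatenate these trails and cut the result into $N'$ lists of at most $C$ moves. There are $O(K^2)$ breaks, and the final returns cost at most $N'\Delta$. ∎

## B.4 Approximate Optimality with High Probability

*Proof of Proposition 3.3.* Let $\mathrm{MF}_\infty$ be the limiting optimal value. The route of a uniformly chosen vehicle in an optimal solution of the random instance is a limiting solution. Hence $\mathbb E[\mathrm{OPT}]\ge N\,\mathrm{MF}_\infty$.

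Let $y$ be the sampled labelling, and let $n_t$ be the number of objects with label $t$. Put $n^+=\sum_t(n_t-N)^+$. The definition of $\Phi$ and inequality (3) do not require the capacities to hold. The returned solution therefore costs at most

$$Z=\Phi(y)+4\Delta n^+.$$

Each $n_t$ is binomial with mean at most $N$. Thus $\mathbb E|n_t-\mathbb En_t|\le\sqrt N$ and $\mathbb En^+\le C\sqrt N$.

Given the labels, the sources with label $t$ are i.i.d. with a fixed law $\pi_t$, and

$$P_t-\mathbb EP_t=\Big(\sum_{j:\,y_{jt}=1}\delta_{s_j}-n_t\pi_t\Big)+(n_t-\mathbb En_t)(\pi_t-\delta_o).$$

By Jensen's inequality, $\mathbb E\|P_t-\mathbb EP_t\|\le\omega(N)+\Delta\sqrt N$. The same holds for $Q_t$, and $\mathbb E\|Q_0-N\mu_0\|\le\omega(N)$. The limiting route, padded with idle missions, shows that $\sum_t\|\mathbb EQ_t-\mathbb EP_{t+1}\|\le N\,\mathrm{MF}_\infty$. Altogether,

$$\mathbb E[Z-\mathrm{OPT}]\le(2C+1)\omega(N)+6C\Delta\sqrt N.$$

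The variable $Z-\mathrm{OPT}$ depends on $N+M\le2NC$ independent starts and labelled objects. Changing one of them changes $\Phi$ by at most $4\Delta$, $n^+$ by at most one, and $\mathrm{OPT}$ by at most $2\Delta$. By McDiarmid's inequality, $Z-\mathrm{OPT}$ exceeds its mean by more than $u$ with probability at most $\exp(-u^2/(100\Delta^2NC))$. This gives the claim. ∎

## B.5 Sharpness of the Mean-Field Gap

*Proof of Theorem 4.1.* Set

$$q=\min\{C-7,\lfloor K/21\rfloor\},\quad H'=\min\{H,\lfloor K/(21q)\rfloor\},\quad m=H'q,\quad h=\lfloor K/(21m)\rfloor.$$

Then $q\ge6$ and $H',h\ge1$. Moreover, $\Lambda/42\le m\le\Lambda$ and $K/42\le hm\le K/21$.

Let $\Gamma$ be a balanced graph and $k\le m$ a positive integer with

$$|U_0|\le k,\qquad3|\Gamma|\le16k,\qquad n(\Gamma)\le k^2.\tag{6}$$

Apply Lemma A.2 with $a=\lfloor m/k\rfloor$, and let $G$ consist of $h$ disjoint copies of the result. Each component has at most $m$ vertices in $U$. Also $n(G)\le hm^2\le N$, and

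$$|G|+|U|+4m+1\le16hm+5m\le K.$$

So Lemma A.3 gives an instance on the given points. Since $a\ge m/(2k)$ and $\Lambda\ge13$, there is an absolute constant $c$ such that

$$\mathrm{OPT}\ \ge\ \frac\eta2\,ha^2e^{-c_0\sqrt{\log a}}\operatorname{def}(\Gamma)\ \ge\ \frac{36}{k^2}\,\eta K\Lambda\,e^{-c\sqrt{\log\Lambda}}\operatorname{def}(\Gamma).\tag{7}$$

The graph of Lemma A.1 satisfies (6) with $k=6$. For this graph, $\mathrm{MF}=0$ and $\operatorname{def}(\Gamma)\ge1$. ∎

*Proof of Corollary 4.2.* The upper bound is Corollary 3.2. For the lower bound, apply Theorem 4.1 with $H_*$ depots and $K=\lfloor N/(CH_*)\rfloor$. Then $\Lambda=\Theta(H_*)$, $K\Lambda\le N$ and $K\Lambda=\Theta(N)$. A grid provides $K$ points with $\eta=\Omega(K^{-1/D})=\Omega((H_*/N)^{1/D})$. ∎

## B.6 Computational Optimality

*Proof of Theorem 4.3.* In each part, we map yes-instances of an NP-complete problem to $\mathrm{OPT}=0$, and sufficiently large no-instances to $\mathrm{OPT}>2E$. An algorithm with additive error $E$ would distinguish the two.

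**Parts (a) and (b).** It is NP-complete to decide whether the edges of a tripartite graph $\Gamma$ can be partitioned into triangles (Colbourn, 1984). We may assume that $\Gamma$ is balanced, since otherwise the answer is no. Then (6) holds with $k=|\Gamma|$.

Use the construction of Section B.5 with $K=k^\gamma$ and $N=K\Lambda$, where $\gamma$ is a constant integer. For (a), take the uniform metric and the prescribed $H$ and $C$. For (b), take $H=K$ and a grid, so that $N=K^2$ and $\eta=\Omega(N^{-1/(2D)})$.

In both cases $\Lambda$ is at least a fixed positive power of $K$. We can therefore choose $\gamma$ so that $m\ge k$ and $K^{\varepsilon/2}\ge k^2$ for large $k$. The instance has size polynomial in $k$.

If $\operatorname{def}(\Gamma)=0$, then $\mathrm{OPT}=0$. Otherwise, (7) gives $\mathrm{OPT}\ge\eta K\Lambda\cdot K^{-\varepsilon/2-o(1)}$, which exceeds $2E$ for large $k$.

**Part (c).** We reduce from three-dimensional matching. The input is a set $T\subseteq A\times B\times Z$ with $|A|=|B|=|Z|=k$, and the question is whether $T$ contains $k$ disjoint triples. This is NP-complete even if every element lies in at most three triples (Garey & Johnson, 1979, problem SP1). We may assume that every element lies in at least one.

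Let $\deg$ denote the number of triples containing an element, and put $g=2(|T|-k)\le4k$. Place $k+g$ vehicles at a depot $o$, and add a location $w$. Create the following objects, using new interior points for each path.

- For $a\in A$: an *entry path* from $o$ to $a$ with $C-6$ arcs, and $\deg(a)-1$ arcs $o\to a$.
- For $b\in B$: one arc $b^-\to b^+$, and $\deg(b)-1$ copies each of $b^-\to w$ and $o\to b^+$.
- For $z\in Z$: one arc $z\to o$, and $\deg(z)-1$ arcs $z\to w$.
- For the $i$-th triple $(a,b,z)$ containing $b$: two *triple paths*, one from $a$ to $b^-$ with $i$ arcs and one from $b^+$ to $z$ with $4-i$ arcs.
- At $w$: $g$ loops, and $g$ paths to $o$ with $C-5$ arcs each.

There are exactly $C(k+g)$ objects.

Suppose a perfect matching exists. Each of its triples gives a closed walk through an entry path, with $(C-6)+i+1+(4-i)+1=C$ arcs. Each of the $g$ unused triple paths, say of length $i$, also extends to a closed walk with $C$ arcs: enter it directly from $o$, leave it to $w$, take $3-i$ loops, and return to $o$. Each unused triple consumes two loops in total. These walks use every object once, so $\mathrm{OPT}=0$.

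Now take $h=k^\gamma$ copies of this construction, sharing only $o$. Yes-instances still have $\mathrm{OPT}=0$, and in any solution every vehicle performs exactly $C$ missions. Consider a vehicle of cost zero that serves the first arc of an entry path. We follow it until it next reaches $o$.

This excursion cannot visit $w$, since it would then have at least $2C-9>C$ arcs. It therefore passes through some $a,b^-,b^+,z$. Its length is $C+i-i'\ge C-2$, where $i$ and $i'$ are the indices at $b$ of the triples whose paths it uses. Every excursion from $o$ has at least three arcs, so the vehicle makes no other excursion. Hence $i=i'$ and $(a,b,z)\in T$.

If the first arcs of all $k$ entry paths in one copy were served at cost zero, we would obtain $k$ triples. They would be disjoint, because the entry paths and the arcs $b^-\to b^+$ and $z\to o$ each occur once. In a no-instance, every copy thus contains an object served by a vehicle of positive cost. There are at least $h/C$ such vehicles.

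We have $hk\le N\le5hk$, and there are $O(N)$ locations. Placing them on a grid gives $\mathrm{OPT}=\Omega(N^{1-1/D}/k)$. For $\gamma>1/\varepsilon$ and large $k$, this exceeds $2E$. ∎
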